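# Copula Classifiers Without Labels: Identifiability, Stability, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Copula Classifier of Aich and Aich (2025) fits marginal densities and a nonparametric copula density to each class. We ask whether this fit needs labels. For $r$-smooth copula densities, $s$-smooth marginal densities and $d\ge3$ features, there is a sharp threshold. If $s\ge r$, the unlabeled distribution never determines the classes. If $s<r$, it determines all priors, marginals and copulas up to relabeling, for generic marginals and every choice of copulas. Under a uniform roughness condition, this recovery is Hölder stable with optimal exponent $(1-s/r)^2$. For $r\ge1$, $r>s+1/2$ and noninteger $s$, the minimax sup-norm rate from $n$ unlabeled observations is

$$
\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+1}}+\Big(\frac{\log n}{n}\Big)^{\frac1{2\theta+d/r}}+n^{-\frac1{2\theta^2}},\qquad \theta=\frac r{r-s}.
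$$

Each term can dominate. For sufficiently smooth copulas, labeling every observation does not improve the rate.

## 1. Introduction

A generative classifier estimates one density per class and then applies Bayes' rule. Naive Bayes takes each density to be a product of its marginals. This assumption is restrictive, but it allows training without labels, because three conditionally independent features usually determine the components of a mixture.

The Deep Copula Classifier (DCC) of Aich and Aich (2025) multiplies each product by an unknown smooth copula density. By Sklar's theorem every density has a copula factorization, so training without labels appears hopeless. However, their theory assigns separate smoothness orders to the copulas and to the marginals. We show that the gap between these orders decides whether labels are needed.

The reason is that the marginals enter the copula only through their distribution functions, which are one order smoother than their densities. When $s<r$, the finest oscillations of a class density therefore come from the product of its marginals alone. These oscillations reveal the class. Our contributions are:

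1. **Identifiability Threshold:** Mixtures with unknown copulas and unknown class-specific marginals are generically identifiable exactly when $s<r$.
2. **Optimal Stability:** An error $\delta$ in the mixture density causes an error of order at most $\delta^{(1-s/r)^2}$ in the classes, and this order is attained.
3. **Minimax Rate:** We prove upper and lower bounds that match up to constants, for any fixed number of classes.
4. **Label Complexity:** Labels serve only to name the classes, and the probability of misnaming them decays exponentially.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 constructs the estimator, and Section 6 gives examples. Section 7 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Nonparametric Mixtures

Hall and Zhou (2003) and Allman et al. (2009) identify mixtures with three conditionally independent features or blocks, and Bonhomme et al. (2016) obtain rates in that setting. Other results use separated components (Aragam et al., 2020), grouped observations (Vandermeulen and Scott, 2019), or several mixtures whose components each have an independent pair of features (Kanamori et al., 2026). Once a mixture is known, few labels suffice to name its components (Castelli and Cover, 1995; Dan et al., 2018). Corollary 5.1 applies that known principle.

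### 2.2 Copula Mixtures

Mazo (2017), Levine and Mazo (2022) and Levine (2025) give algorithms for mixtures with parametric copulas and nonparametric marginals. The last paper reports that no identifiability results were available for such models. Liu (2026) has since identified mixtures of certain Archimedean and elliptical copulas, and Zhang et al. (2026) analyze Gaussian mixtures observed through unknown monotone transformations. In all of these works the dependence is parametric.

### 2.3 Roughness as a Source of Information

Our roughness condition is a higher-order form of the Hölder roughness of Hairer and Pillai (2013). They use it to bound the coefficients of a controlled path (Gubinelli, 2004) by a power of the size of the path. Lemma A.2 and the iterated-integral expansion in Appendix A.5 adapt this circle of ideas. In spatial statistics, a rough exposure similarly identifies a regression slope despite a smoother confounder (Datta and Stein, 2025; Huang, 2026).

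We observe a single mixture whose components overlap everywhere, may have no conditional independences, and have nonparametric copulas. To our knowledge, neither the threshold nor the rates below were known for this model.

## 3. Notation

**Basic objects.** There are $K\ge2$ classes and $d\ge2$ features, with values in $[0,1]^d$. A *box* is a product of subintervals of $[0,1]$.

**Smoothness.** For $\sigma>0$, the space $C^\sigma$ consists of functions whose derivatives of order $a=\lceil\sigma\rceil-1$ are Hölder continuous with exponent $\sigma-a$. In particular, $C^1$ means Lipschitz. The sup norm is $\|\cdot\|_\infty=\|\cdot\|_{C^0}$, and $\|\cdot\|_I$ is the sup norm on $I$. When $s<r$, put

$$
\beta=\min(r,s+1),\qquad \theta=r/(r-s).
$$

**Constants.** The constants $C,c$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d,K,r,s$ and on the numbers $B,\kappa$ of Section 4.3.

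## 4. Theoretical Framework

### 4.1 Model Definition

**Definition 4.1 (Copula classifier model).** Fix $r,s>0$. The set $\mathcal M_K$ consists of the tuples $\mathbf p=(p_1,\dots,p_K)$ with

$$
p_y(x)=\pi_y\,c_y\big(F_{1y}(x_1),\dots,F_{dy}(x_d)\big)\prod_{j=1}^d f_{jy}(x_j).
$$

The priors $\pi_y$ are positive and sum to one. Each $c_y\in C^r$ is a positive copula density. Each $f_{jy}\in C^s$ is a positive density with distribution function $F_{jy}$.

Unlabeled observations have density $p=\sum_yp_y$. We write $f_j=(f_{j1},\dots,f_{jK})$. A second model $\mathbf q$ has ingredients $\pi'_y,c'_y,g_{jy},G_{jy}$ and mixture density $q$. The loss is

$$
L(\mathbf p,\mathbf q)=\min_{\text{permutations }\varsigma}\ \max_y\|p_y-q_{\varsigma(y)}\|_\infty .
$$

We call $\mathbf p$ *identifiable* if every $\mathbf q\in\mathcal M_{K'}$ with $K'\le K$ and $q=p$ is a relabeling of $\mathbf p$.

**Definition 4.2 (Rough feature).** Let $s<r$. Feature $j$ is *rough* if, on every nondegenerate interval, a relation $\sum_ye_yf_{jy}=0$ with $e_y\in C^\beta$ forces all $e_y=0$.

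### 4.2 Identifiability

**Theorem 1 (Identification).** Let $s<r$. A model with three rough features is identifiable. Two rough features, say 1 and 2, suffice if no ratio $p_y/p_{y'}$ with $y\ne y'$ has the form $\phi_1(x_1)\phi_2(x_2)$.

The competing model $\mathbf q$ need not have any rough features.

**Theorem 2 (Threshold).**

1. If $s<r$, the rough tuples $f_j$ contain a dense $G_\delta$ subset of the $K$-tuples of positive $C^s$ densities. Thus, for $d\ge3$ and generic marginals, the model is identifiable for all priors and copulas.
2. If $s\ge r$, no model is identifiable.

*The proofs are in Appendices A.2 and A.3.*

### 4.3 Regularity Conditions

For the quantitative results, let $d\ge3$, $r\ge1$, $0<s<r$ and $s\notin\mathbb N$. Let $\Theta\subset\mathcal M_K$ be defined by two conditions.

**(1) Bounds.** All $\pi_y$, $c_y$ and $f_{jy}$ are at least $1/B$. The norms $\|c_y\|_{C^r}$ and $\|f_{jy}\|_{C^s}$ are at most $B$.

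**(2) Uniform roughness.** For $j=1,2,3$, every interval $I\subset[0,1]$, every $w\in\mathbb R^K$ and every polynomial $T$ of degree at most $\lceil s\rceil$,

$$
\|w\cdot f_j-T\|_I\ge\kappa\,|w|\,|I|^s. \tag{R}
$$

Condition (R) says that no combination of the class marginals is anywhere smoother than its stated order. We take $B$ large enough and $\kappa>0$ small enough that $\Theta$ contains a neighborhood of the example in Appendix A.7.

### 4.4 Stability and Convergence

**Theorem 3 (Optimal Stability).** For all sufficiently small $\delta>0$,

$$
\sup\big\{L(\mathbf p,\mathbf q):\ \mathbf p,\mathbf q\in\Theta,\ \|p-q\|_\infty\le\delta\big\}\asymp\delta^{(1-s/r)^2}.
$$

**Theorem 4 (Minimax Rate).** Suppose also that $r>s+1/2$, and put

$$
\eta_n=(\log n/n)^{s/(2s+1)}+(\log n/n)^{1/(2\theta+d/r)}+n^{-1/(2\theta^2)}.
$$

Consider estimators $\mathbf q_n$ based on $n$ independent observations from $p$. For every $\epsilon>0$ there are an estimator and a constant $C_\epsilon$ such that

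$$
\limsup_n\ \sup_{\mathbf p\in\Theta}\ \mathbb P\big(L(\mathbf p,\mathbf q_n)>C_\epsilon\eta_n\big)\le\epsilon .
$$

Conversely, for some $c>0$,

$$
\liminf_n\ \inf_{\mathbf q_n}\ \sup_{\mathbf p\in\Theta}\ \mathbb P\big(L(\mathbf p,\mathbf q_n)\ge c\,\eta_n\big)>0 .
$$

The lower bound does not require $r>s+1/2$. Its first term remains a lower bound when all $n$ observations are labeled.

*Both theorems are proved in Appendices A.6 and A.7.*

## 5. Algorithm and Implementation

### 5.1 Synthetic Labels

Let $f=(f_1,\dots,f_K)$ be the class marginals of one feature, and put $f_0=1$. On an interval $I$ with left endpoint $t_0$, define iterated integrals indexed by words in $\{0,\dots,K\}$:

$$
\mathcal I_\varnothing=1,\qquad \mathcal I_{yw}(t)=\int_{t_0}^tf_y\,\mathcal I_w .
$$

Let $S(f,I)$ be the span of those of length at most $\lceil r\rceil-1$. This space plays the role of local polynomials. Ordinary polynomials are not accurate enough when $r>s+1$.

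**Lemma 1 (Synthetic labels).** There is a constant integer $m$ with the following property. Let $f$ be one of the first three marginal vectors of a model in $\Theta$, let $h\le1$ be a power of $2$, and let $k\le K$. Then there is a step function $\Psi_{k,h}$ on the grid of mesh $h/m$, with $|\Psi_{k,h}|\le Ch^{-s}$, such that

$$
\int_I\Psi_{k,h}\sum_{y=1}^Kf_yP_y=\int_If_kP_k
$$

for every dyadic interval $I$ of length $h$ and all $P_y\in S(f,I)$.

*The proof is in Appendix A.4.* Thus $\Psi_{k,h}(X_j)$ imitates the indicator of class $k$. Its bias is of order $h^{r-s}$ and its variance is at most of order $h^{-2s}$. We use two features as two annotators, in the spirit of Dawid and Skene (1979).

### 5.2 Training Procedure

Fix a small target accuracy $\eta$. Put $\ell=\eta^{1/s}$ and $\delta=\eta^{\theta^2}$. For $i=0,1,2$, let $h_i$ be the largest power of $2$ not exceeding $\eta^{\theta^i/r}$. Then

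$$
h_0^r\asymp h_1^{r-s}\asymp\eta,\qquad h_2^{r-s}\asymp\eta h_1^s,\qquad \delta\asymp h_2^r\asymp\eta h_1^sh_2^s. \tag{1}
$$

Given a pilot model $\hat{\mathbf p}\in\Theta$, let $\Psi^j_{k,h}(x_j)$ be the synthetic labels built from its marginals $\hat f_j$. For a signed measure $\mu$, consider the following tests. They range over all boxes $R$ and all $k,l\le K$.

- **(T1)** $|\mu(R)|\le\delta$.
- **(T2)** $|\mu(R)|\le h^{1+s}/\log(1/\eta)$ if some side of $R$ is at most $h$, for $h\in\{h_1,h_2\}$.
- **(T3)** $|\mu(R)|\le\eta\ell$ if some side of $R$ is at most $\ell$.
- **(T4)** $|\int_R\Psi^j_{k,h_1}d\mu|\le\eta h_0^d$ if all sides of $R$ are at most $h_0$, for $j=1,2$.
- **(T5)** $|\int_R\Xi\,d\mu|\le\eta$ for $\Xi\in\{\Psi^1_{k,h_2}\Psi^2_{l,h_1},\ h_1^{-s}\Psi^1_{k,h_2},\ h_2^{-s}\Psi^2_{l,h_1}\}$.

**Algorithm 1 (Training without labels).** Fix a sequence that is dense in $\Theta$ for the sup norm, and fix synthetic labels for each of its members.

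1. Split the sample into halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$.
2. Let $\hat{\mathbf p}$ be the first member for which $2(\hat p-\mathbb P_1)$ passes (T1)–(T2).
3. Return the first member $\mathbf q$ for which $2(q-\mathbb P_2)$ passes (T1) and (T3)–(T5).

If either search fails, return a fixed model. The algorithm rests on a deterministic inequality.

**Proposition 5.1 (The tests determine the classes).** Let $\mathbf p,\hat{\mathbf p},\mathbf q\in\Theta$ and let $\eta$ be sufficiently small. Suppose that $\hat p-p$ passes (T1)–(T2) and that $p-q$ passes (T1) and (T3)–(T5). Then $L(\mathbf p,\mathbf q)\le C\eta$.

*The proof is in Appendix A.5.*

### 5.3 Prediction Procedure

Given $N$ further labeled pairs $(X^{(i)},Y^{(i)})$, choose the permutation $\varsigma$ maximizing $\sum_i\log q_{\varsigma(Y^{(i)})}(X^{(i)})$. Predict $\arg\max_yq_{\varsigma(y)}(x)$.

**Corollary 5.1 (Few labels suffice).** Condition on an unlabeled sample for which $L(\mathbf p,\mathbf q)\le C_\epsilon\eta_n$, with $n$ large. With probability at least $1-K!\,e^{-cN}$, the excess misclassification risk is at most $KC_\epsilon\eta_n$.

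*The proof is in Appendix A.8.*

## 6. Examples

**Opposite correlations.** The first experiment of Aich and Aich uses two bivariate Gaussian copulas with opposite correlations. For any marginals, $\log(p_1/p_2)$ then has mixed second differences of one strict sign, so $p_1/p_2$ is not a product. The proof of Theorem 1 uses only positivity and local smoothness on the open cube, so it applies to these copulas. If the Gaussian marginals are replaced by rough ones, two features identify both classes, even though the copulas are not assumed to be Gaussian.

**The three regimes.** The terms of $\eta_n$ are the costs of estimating the marginals, resolving the copulas, and separating the classes globally. The third applies even to the priors (Appendix A.7, Step 4). For $d=3$, omitting logarithms:

| $s$ | $r$ | $2+1/s$ | $2\theta+d/r$ | $2\theta^2$ | Rate |
|---|---|---|---|---|---|
| 1/2 | 4 | **4** | 3.04 | 2.61 | $n^{-1/4}$ |
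| 1/2 | 3/2 | 4 | **5** | 4.5 | $n^{-1/5}$ |
| 3/2 | 3 | 2.67 | 5 | **8** | $n^{-1/8}$ |

For fixed $s$ and $d$, the first regime holds for all large $r$. In that regime, labels do not improve the rate.

## 7. Conclusion and Future Work

When its copulas are smoother than its marginals, a generic copula classifier is determined by unlabeled data up to the names of its classes. Under uniform roughness, we have found the exact stability exponent and, for $r>s+1/2$, the exact minimax rate.

The results have three limitations. Genericity is meant in the sense of Baire, and infinitely smooth marginals belong to the exceptional set. Algorithm 1 assumes that $r,s,B,\kappa$ are known and is not computationally efficient. Finally, for $s<r\le s+1/2$ our upper bound has the extra term $(\log^4n/n)^{r/((2s+1)\theta^2)}$, and we have not determined the minimax rate throughout that range.

## A. Detailed Proofs

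### A.1 Standard Facts

On a cube, the following Hölder estimates hold (Hörmander, 1976, Appendix A).

**(F1)** $\|\phi\psi\|_{C^\sigma}\lesssim\|\phi\|_{C^\sigma}\|\psi\|_\infty+\|\phi\|_\infty\|\psi\|_{C^\sigma}$.

**(F2)** For $\sigma\ge1$, $\|\phi\circ T\|_{C^\sigma}\lesssim\|\phi\|_{C^\sigma}\|T\|_{C^1}^\sigma+\|\phi\|_{C^1}\|T\|_{C^\sigma}+\|\phi\|_\infty$.

**(F3)** Each $\phi\in C^\sigma$ has smoothings $\phi^h$, $0<h\le1$, such that

- $\|\phi^h-\phi\|_{C^\tau}\lesssim h^{\sigma-\tau}\|\phi\|_{C^\sigma}$ for $0\le\tau\le\sigma$;
- $\|\phi^h\|_{C^\tau}\lesssim h^{\sigma-\tau}\|\phi\|_{C^\sigma}$ for $\tau\ge\sigma$.

By adding a constant, we may assume $\int\phi^h=\int\phi$.

We also use two elementary bounds. The first is integration by parts. The second follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree.

**(F4)** For Lipschitz $\phi$ on an interval $I$,

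$$
\Big|\int_I\phi\psi\Big|\le\big(\|\phi\|_I+|I|\,\|\phi'\|_I\big)\sup_{\text{intervals }J\subset I}\Big|\int_J\psi\Big|.
$$

**(F5)** Suppose $\|\phi\|_{C^\sigma}\le C$ on $[0,1]^a$, and $|\int_R\phi|\le\varepsilon h^a$ for all boxes with sides at most $h$. Then $\|\phi\|_\infty\lesssim\varepsilon+h^\sigma$.

### A.2 Proof of Theorem 1 (Identification)

Distribution functions belong to $C^{s+1}$, so $p_y/f_{jy}$ is positive and $C^\beta$ as a function of $x_j$. The same holds for $q_k/g_{jk}$. If feature 3 is rough, no ratio $p_y/p_{y'}$ with $y\neq y'$ can be constant in $x_3$. It therefore suffices to prove the two-feature statement.

Let $q=p$. Write $x=(t,z)$ with $t=x_1$, and put $v_y=p_y/f_{1y}$ and $w_k=q_k/g_{1k}$. Let $\mathcal V(t)$ and $\mathcal W(t)$ be the spans of the functions $v_y(t,\cdot)$ and $w_k(t,\cdot)$, respectively. Roughness of feature 2 gives $\dim\mathcal V(t)=K$.

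**Step 1: The spans agree.** The integer $\dim\mathcal W(t)$ is bounded and lower semicontinuous. It is thus locally constant on a dense open set $\mathcal T$.

Near a point of $\mathcal T$, choose points $z_i$ such that evaluation at them maps $\mathcal W(t)$ isomorphically onto $\mathbb R^{\dim\mathcal W(t)}$. Let $\lambda_i(t,\cdot)$ be the corresponding Lagrange basis. By Cramer's rule, $\lambda_i(\cdot,z)\in C^\beta$ locally. Since $p(t,\cdot)\in\mathcal W(t)$,

$$
\sum_yf_{1y}(t)\Big[v_y(t,z)-\sum_i\lambda_i(t,z)v_y(t,z_i)\Big]=0 .
$$

Roughness of feature 1 makes each bracket vanish. Hence $\mathcal V(t)\subset\mathcal W(t)$. It follows that $K'=K$ and that $w_k(t,\cdot)=\sum_yH_{ky}(t)v_y(t,\cdot)$ for an invertible matrix $H(t)$, $t\in\mathcal T$.

**Step 2: The components agree.** Put $a_y=v_y/f_{2y}$ and $b_k=w_k/g_{2k}$. Then

$$
g_{2k}(x_2)=\sum_y\frac{H_{ky}(x_1)\,a_y(x)}{b_k(x)}\,f_{2y}(x_2).
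$$

Subtract this identity at two values of the coordinates other than $x_2$. Roughness of feature 2 shows that each fraction depends on $x_2$ alone. In particular, $H_{ky}$ vanishes either everywhere or nowhere on $\mathcal T$.

If $H_{ky}$ and $H_{ky'}$ were both nonzero with $y\neq y'$, then $p_y/p_{y'}$ would have the form $\phi_1(x_1)\phi_2(x_2)$ for $x_1\in\mathcal T$. By continuity it would have that form everywhere, which is excluded. So $w_k=H_{k\varsigma(k)}v_{\varsigma(k)}$ for a fixed permutation $\varsigma$.

Comparing coefficients of the $v_y(t,\cdot)$ in $p=q$ gives $g_{1k}H_{k\varsigma(k)}=f_{1\varsigma(k)}$. Therefore $q_k=p_{\varsigma(k)}$. ∎

### A.3 Proof of Theorem 2 (Threshold)

**Part 1.** The tuples of positive $C^s$ densities form an open subset of a complete metric space. Suppose $f$ is not rough. Dividing a nontrivial relation by a nonvanishing coefficient gives

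$$
f_y=\sum_{k\ne y}e_kf_k\ \text{ on } I,\qquad \|e_k\|_{C^\beta(I)}\le a,
$$

for some $y$, some rational interval $I$ and some integer $a$. For fixed $(y,I,a)$, this condition defines a closed set, by Arzelà–Ascoli.

That set has empty interior. Indeed, fix the $f_k$ with $k\ne y$. The admissible restrictions $f_y|_I$ have sup-norm $\epsilon$-entropy $O(\epsilon^{-1/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Every $C^s$ ball of densities has entropy at least of order $\epsilon^{-1/s}$ on $I$, as one sees by adding disjoint mean-zero bumps with arbitrary signs. Since $s<\beta$, no such ball is admissible. Baire's theorem finishes the proof.

**Part 2.** Let $\phi(x)=\prod_j\varphi(x_j)$, where $\varphi\neq0$ is smooth and $\int\varphi=0$. Replace $(p_1,p_2)$ by $(p_1+\epsilon\phi,\,p_2-\epsilon\phi)$. The mixture, priors and marginals do not change. The two copula densities change by

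$$
\pm\epsilon\,\pi_y^{-1}\Big(\phi\big/\prod_jf_{jy}\Big)\circ(F_{1y}^{-1},\dots,F_{dy}^{-1}),
$$

which lies in $C^s\subset C^r$. Small values of $\epsilon$ give infinitely many models with the same mixture. ∎

### A.4 Consequences of Uniform Roughness

In this subsection, $f=(f_1,\dots,f_K)$ is bounded in $C^s$ and satisfies (R), and $f_0=1$.

**Lemma A.1.** Let $s<\tau\le s+1$. If $\sum_{y=0}^Ke_yf_y=0$ on an interval and all $e_y\in C^\tau$, then all $e_y=0$. In particular, (R) implies roughness.

*Proof.* Put $e=(e_1,\dots,e_K)$, and let $T$ be the Taylor polynomial of $f$ of degree $\lfloor s\rfloor$ at a point $t_0$. Then

$$
e(t_0)\cdot f=-e_0-(e-e(t_0))\cdot T-(e-e(t_0))\cdot(f-T).
$$

Consider an interval of length $h\to0$ containing $t_0$. The first two terms on the right are within $O(h^\tau)$ of a polynomial of degree at most $\lceil s\rceil$. The third is $o(h^s)$. Hence (R) gives $e(t_0)=0$. As $t_0$ is arbitrary, also $e_0=0$. ∎

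Let $\mathsf A_I\phi\in\mathbb R^m$ list the averages of $\phi$ over the $m$ equal subintervals of $I$.

**Lemma A.2.** For a sufficiently large constant $m$, every interval $I$, and all $P,P_y\in S(f,I)$,

$$
|I|^s\max_y\|P_y\|_I\lesssim\Big|\mathsf A_I\sum_{y=1}^Kf_yP_y\Big|,\qquad \|P\|_I+|I|\,\|P'\|_I\lesssim|\mathsf A_IP| .
$$

*Proof.* Write $I=[t_0,t_0+h]$ and $f_y(t_0+ht)=T_y(t)+h^s\tilde f_y(t)$, where $T_y$ is the Taylor polynomial of degree $\lfloor s\rfloor$. The vector $\tilde f$ satisfies (R) and $\|\tilde f\|_{C^s}\le C$. Such vectors form a compact set in the sup norm. Put $\tilde f_0=1$. Let $\tilde S_a$ be the span of the iterated integrals $\tilde{\mathcal I}_w$ of $\tilde f$ on $[0,1]$ with $|w|\le a$.

The product rule and induction give $t\tilde S_a\subset\tilde S_{a+1}$. A rescaled iterated integral of $f$ of length $i$ therefore lies in $\tilde S_{i\lceil s\rceil}$. Take $a=\lceil r\rceil\lceil s\rceil$. After rescaling, $P$ and the $P_y$ lie in $\tilde S_a$, and

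$$
\sum_{y=1}^Kf_yP_y=h^s\sum_{y=1}^K\tilde f_yP_y+P_0,\qquad P_0\in\tilde S_a. \tag{2}
$$

The functions $\tilde{\mathcal I}_w$ belong to $C^{s+1}$ and are linearly independent. To see this, evaluate a relation at $0$, differentiate it, apply Lemma A.1, and induct on the word length. By Lemma A.1 again, the products $\tilde f_y\tilde{\mathcal I}_w$, $0\le y\le K$, are linearly independent.

Compactness now gives $\|\sum_{y,\,|w|\le a}\alpha_{yw}\tilde f_y\tilde{\mathcal I}_w\|_\infty\ge c|\alpha|$, uniformly in $\tilde f$. These sums are equicontinuous for $|\alpha|=1$. For large $m$, the sup norm can thus be replaced by the norm of the $m$ averages. The coefficients of an element of $\tilde S_a$ bound that element and its derivative. Apply this to (2) and to $P$. ∎

**Proof of Lemma 1.** By Lemma A.2, the map $\mathsf A_I\sum_yf_yP_y\mapsto h^{-1}\int_If_kP_k$ is a well-defined linear functional on a subspace of $\mathbb R^m$, with norm $O(h^{-s})$. Extend it to $\mathbb R^m$ with the same norm. Its coefficients, multiplied by $m$, are the values of $\Psi_{k,h}$ on $I$. ∎

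**Lemma A.3.** Let $F_y(t)=\int_0^tf_y$, where the $f_y$ are densities. There are fixed intervals $J_1,\dots,J_m$ such that

$$
|\alpha|\lesssim\max_\nu\Big|\int_{J_\nu}\sum_y\alpha_yf_y\,\phi_y(F_y)\Big|
$$

for all $\alpha\in\mathbb R^K$ and all $\phi_y\ge1/B$ with $\|\phi_y\|_{C^r}\le B$.

*Proof.* Powers of $F_y$ are multiples of iterated integrals. On $I=[0,h_*]$, Taylor's theorem therefore places $\phi_y(F_y)$ within $O(h_*^r)$ of an element of $S(f,I)$ with the same value at $0$. Lemma A.2 gives

$$
h_*^s|\alpha|\lesssim\Big|\mathsf A_I\sum_y\alpha_yf_y\phi_y(F_y)\Big|+h_*^r|\alpha|.
$$

Choose a small constant $h_*$ and absorb the last term. ∎

### A.5 Proof of Proposition 5.1

Here $o(1)$ tends to zero with $\eta$, uniformly over the three models. The set $\Theta$ is compact in the sup norm. Hence (T1), Lemma A.1 and Theorem 1 give $L(\mathbf p,\hat{\mathbf p})+L(\mathbf p,\mathbf q)=o(1)$. Relabel $\mathbf p$ to match $\hat{\mathbf p}$, and $\mathbf q$ to match $\mathbf p$. Put

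$$
E=\max_y\|p_y-q_y\|_\infty=o(1),\qquad \Delta=p-q .
$$

The symbol $\varepsilon$ denotes any quantity bounded in absolute value by $C\eta+o(1)E$. It suffices to prove $E=\varepsilon$.

**Step 1: Expressing one set of marginals through another.** Fix a feature $j$, write $t=x_j$, and drop the index $j$ where possible. Let $\Gamma=(\hat F_j,F_j,G_j)$, a curve in $[0,1]^{3K}$. Call a function *tame* if it equals $\Phi\circ\Gamma$ with $\|\Phi\|_{C^r}\le C$. Tame functions are bounded and Lipschitz. Their sums and products are tame, as are the reciprocals of those bounded away from zero.

For a box $Z$ in the other coordinates, write $\phi(t,Z)=\int_Z\phi(t,z)\,dz$. Put

$$
v_y(t,Z)=\frac{p_y(t,Z)}{f_{jy}(t)}=\pi_y\int_{F_y(Z)}c_y(F_{jy}(t),u)\,du,
$$

where $F_y(Z)$ is the image of $Z$ under the class-$y$ distribution functions. Define $w_y$ from $\mathbf q$ in the same way. Both $v_y(\cdot,Z)/|Z|$ and $w_y(\cdot,Z)/|Z|$ are tame.

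Let $Z_\nu=\{x_i\in J_\nu\}$, where $i=3$ if $j\le2$ and $i=1$ otherwise. Form the $K\times m$ matrices $V=(v_y(t,Z_\nu))$ and $W=(w_y(t,Z_\nu))$. By Lemma A.3, their singular values are bounded below. So $W^+=W^\top(WW^\top)^{-1}$ and $M=VW^+$ are tame. Since $V-W=O(E)$, we have $M=\mathrm{Id}+O(E)$. The row vector $(\Delta(t,Z_\nu))_\nu$ equals $f^\top V-g^\top W$, and therefore

$$
M^\top f=g+\rho,\qquad \rho^\top=\big(\Delta(t,Z_\nu)\big)_\nu W^+. \tag{3}
$$

The functions $\Delta(\cdot,Z_\nu)$ are bounded in $C^s$. Thus (T3) and (F5) give

$$
\|\rho\|_\infty\lesssim\eta+\ell^s\lesssim\eta. \tag{4}
$$

The same construction for the pair $(\hat{\mathbf p},\mathbf p)$ gives $\hat M^\top\hat f=f+\hat\rho$, where $\hat M=\mathrm{Id}+o(1)$ is tame and $\hat\rho$ is bounded. By (T1) and (F4), the integrals of $\rho$ and $\hat\rho$ over any interval are $O(\delta)$. By (T2) and (F4),

$$
\int_J\hat\rho=o(1)\,h^{1+s}\quad\text{for } |J|\le h\in\{h_1,h_2\}. \tag{5}
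$$

**Step 2: The pilot labels work for the true marginals.** Let $j\le2$. We first show that, for $0<\sigma\le r$, $\|\Phi\|_{C^\sigma}\le C$ and $I=[t_0,t_0+h]$,

$$
\inf_{P\in S(\hat f,I)}\|\Phi\circ\Gamma-P\|_I\lesssim h^\sigma+\delta, \tag{6}
$$

using only words of length at most $\lceil\sigma\rceil-1$.

For $\sigma\le1$, take $P$ constant. For $\sigma>1$, Step 1 gives $\Gamma'=\Lambda(\Gamma)\hat f+\zeta$. Here $\|\Lambda\|_{C^r}\le C$, and $\zeta$ is bounded with interval integrals $O(\delta)$. Hence

$$
\Phi(\Gamma(t))=\Phi(\Gamma(t_0))+\int_{t_0}^t(\nabla\Phi\,\Lambda)(\Gamma)\,\hat f+\int_{t_0}^t\nabla\Phi(\Gamma)\,\zeta .
$$

If $\sigma\ge2$, the last term is $O(\delta)$ by (F4). If $\sigma<2$, it is $O(\delta+h^\sigma)$, by freezing $\nabla\Phi(\Gamma)$ at $t_0$. Applying the case $\sigma-1$ to $\nabla\Phi\,\Lambda$ proves (6) by induction. For $\sigma=r$ and $h\ge h_2$, the error is $O(h^r)$ by (1).

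Now let $e=(e_y)$ be tame, and let $I$ be dyadic of length $h\in\{h_1,h_2\}$. We claim that

$$
\frac1h\Big|\int_I\Psi^j_{k,h}\,f\cdot e-\int_If_ke_k\Big|\le Ch^{r-s}+o(1)\|e\|_\infty. \tag{7}
$$

Write $f\cdot e=\hat f\cdot\hat Me-\hat\rho\cdot e$. By (6) and Lemma 1, the first term contributes $\int_I\hat f_k(\hat Me)_k+O(h^{1+r-s})$. Moreover, $\hat f_k(\hat Me)_k=f_ke_k+o(1)\|e\|_\infty$.

In the second term, write $e=P+O(h^r)$ as in (6). The remainder contributes $O(h^{1+r-s})$. Lemma A.2 gives $\|P\|_I+h\|P'\|_I\lesssim\|e\|_\infty+h^r$. Apply (F4) and (5) on each of the $m$ cells where $\Psi^j_{k,h}$ is constant. This proves (7).

**Step 3: Each class is nearly a combination of the competing classes.** Let $j\le2$, and let $Z$ have sides at most $h_0$. The vectors $\bar w=h_0^{1-d}w(\cdot,Z)$ and $e=h_0^{1-d}v(\cdot,Z)-M\bar w$ are tame. By (3),

$$
f\cdot e=h_0^{1-d}\Delta(\cdot,Z)-\rho\cdot\bar w .
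$$

Let $|J|\le h_0$. Summing (T4) over $O(h_0^{1-d})$ boxes gives $\int_J\Psi^j_{k,h_1}\Delta(\cdot,Z_\nu)=O(\eta h_0)$. Together with (T4), (3) and (F4), this yields $\int_J\Psi^j_{k,h_1}f\cdot e=O(\eta h_0)$. Then (7) implies

$$
\Big|\int_Jf_ke_k\Big|\le h_0\big(C\eta+o(1)\|e\|_\infty\big).
$$

This holds first when $J$ is a union of dyadic intervals of length $h_1$. It extends to all $|J|\le h_0$ because $h_1=o(h_0)$.

On an interval $I$ of length $h_0$, the function $f_k\ge1/B$ varies by $o(1)$. Thus $|\mathsf A_Ie_k|\le C\eta+o(1)\|e\|_\infty$. By (6) and Lemma A.2, $\|e_k\|_I\lesssim|\mathsf A_Ie_k|+h_0^r$. Taking the supremum over $I$ and $k$ gives $\|e\|_\infty\lesssim\eta$.

Define $A^j_{yk}=f_{jy}M^j_{yk}/g_{jk}$, so that $A^j=\mathrm{Id}+O(E)$. We have shown that

$$
p_y(t,Z)=\sum_kA^j_{yk}(t)\,q_k(t,Z)+O(\eta h_0^{d-1}),\qquad j=1,2. \tag{8}
$$

**Step 4: The combination is nearly constant.** Let $|I_1|,|I_2|\le h_0$. Summing and integrating (8) for $j=1$ and $j=2$ gives

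$$
\int_{I_1\times I_2\times J_\nu\times[0,1]^{d-3}}\ \sum_k\big(A^1_{yk}(x_1)-A^2_{yk}(x_2)\big)q_k=O(\eta h_0^2).
$$

The difference in parentheses is $O(E)$. Freezing the first two arguments of $q_k$ therefore costs $o(1)Eh_0^2$. Lemma A.3 for feature 3 then yields

$$
|I_2|\int_{I_1}A^1-|I_1|\int_{I_2}A^2=\varepsilon h_0^2 .
$$

Sum over a partition of $[0,1]$ in $I_1$, in $I_2$, and in both. With $\alpha=\int_0^1A^1$, we obtain

$$
\int_I(A^j-\alpha)=\varepsilon h_0\qquad(|I|\le h_0,\ j=1,2). \tag{9}
$$

Because $A^j-\alpha=O(E)$, (9) remains true when the integrand is multiplied by a function bounded in $C^s$.

**Step 5: The combination is nearly the identity.** Fix $\nu$. In this step, integrate $p_y$, $q_y$ and $\Delta$ over $x_3\in J_\nu$ and over $x_4,\dots,x_d$, keeping their names. Write $p_y=f_{1y}f_{2y}a_y$ and $q_y=g_{1y}g_{2y}b_y$, and put

$$
D_{yy'}=\mathbf 1\{y=y'\}\,a_y-\sum_iM^1_{yi}(x_1)M^2_{y'i}(x_2)\,b_i .
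$$

Then $D=O(E)$, and $D$ is tame in each variable, uniformly in the other. By (3),

$$
\sum_{y,y'}f_{1y}f_{2y'}D_{yy'}=\Delta-\sum_i\big[\rho_{1i}(g_{2i}+\rho_{2i})+g_{1i}\rho_{2i}\big]b_i. \tag{10}
$$

Integrate (10) against $\Psi^1_{k,h_2}\Psi^2_{l,h_1}$. Each part of the right side contributes $O(\eta)$:

- For $\Delta$, this is the first test in (T5).
- For the terms containing $\rho_{1i}$, the second test, (3) and (F4) give $\int\Psi^1_{k,h_2}\rho_{1i}b_i\,dx_1=O(\eta h_1^s)$. Also $|\Psi^2_{l,h_1}|\lesssim h_1^{-s}$.
- For the remaining terms, use the third test in the same way.

The left side becomes $h_1^{-s}\int\Psi^1_{k,h_2}\,f_1\cdot e\,dx_1$, where

$$
e_y(x_1)=h_1^s\int\Psi^2_{l,h_1}\sum_{y'}f_{2y'}D_{yy'}\,dx_2 .
$$

The vector $e$ is tame, because $h_1^s\Psi^2_{l,h_1}$ is bounded. By (7) in the variable $x_2$,

$$
h_1^{-s}e_y=\int f_{2l}D_{yl}\,dx_2+\varepsilon .
$$

In particular, $\|e\|_\infty\lesssim h_1^s(E+\eta)$. Now apply (7) in the variable $x_1$. Its error, multiplied by $h_1^{-s}$, is at most $Ch_2^{r-s}h_1^{-s}+o(1)(E+\eta)$. By (1) this is $\varepsilon$. Hence

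$$
\iint f_{1k}f_{2l}D_{kl}=\varepsilon .
$$

For $k\ne l$, the integrand equals

$$
-\sum_iA^1_{ki}A^2_{li}\,q_i=-A^1_{kl}\,q_l-A^2_{lk}\,q_k+O(E^2).
$$

By (9), for every $\nu$,

$$
\alpha_{kl}\,\pi'_l\int_{J_\nu}g_{3l}+\alpha_{lk}\,\pi'_k\int_{J_\nu}g_{3k}=\varepsilon .
$$

Lemma A.3 with $\phi_y=1$ gives $\alpha_{kl}=\varepsilon$ for $k\neq l$. By (3) and (4), the columns of $A^1$ sum to $1+O(\eta)$. Therefore $\alpha=\mathrm{Id}+\varepsilon$.

**Step 6: From averages to pointwise bounds.** Return to functions of all $d$ variables. By (8), (9) and Step 5,

$$
\int_R(p_y-q_y)=\varepsilon h_0^d \tag{11}
$$

for every box $R$ with sides at most $h_0$. Summing (11) shows that $\pi_y-\pi'_y=\varepsilon$. For every feature $j$, it also shows that $\int_I(f_{jy}-g_{jy})=\varepsilon h_0$ when $|I|\le h_0$, and that $F_{jy}-G_{jy}=\varepsilon$.

The boxes $F_y(R)$ and $G_y(R)$ thus differ by $\varepsilon h_0^d$ in volume and by $\varepsilon$ in the position of their vertices. Since $c_y$ is Lipschitz, its integrals over them differ by $\varepsilon h_0^d$. So (11) becomes

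$$
\int_{G_y(R)}(c_y-c'_y)=\varepsilon h_0^d .
$$

Every box with sides at most $h_0/B$ has the form $G_y(R)$. By (F5), $\|c_y-c'_y\|_\infty=\varepsilon$.

The formula for $v_y$ in Step 1 now gives $V-W=\varepsilon$, and so $M=\mathrm{Id}+\varepsilon$, for every feature. By (3) and (4), $\|f_{jy}-g_{jy}\|_\infty=\varepsilon$. All factors of $p_y$ and $q_y$ therefore differ by $\varepsilon$, and $E=\varepsilon$. ∎

### A.6 Upper Bounds in Theorems 3 and 4

**Stability.** Take $\hat{\mathbf p}=\mathbf p$. If $\|p-q\|_\infty\le c\,\eta^{\theta^2}$, then (1) and $|\Psi_{k,h}|\lesssim h^{-s}$ show that $p-q$ passes (T1) and (T3)–(T5). Proposition 5.1 gives $L(\mathbf p,\mathbf q)\lesssim\eta$. Since $1/\theta^2=(1-s/r)^2$, this is the upper bound in Theorem 3.

**Estimation.** Boxes form a VC class. Hence, for a fixed bounded function $\Xi$,

$$
\mathbb E\sup_R\Big|\int_R\Xi\,d(\mathbb P_i-p)\Big|\lesssim\|\Xi\|_\infty\,n^{-1/2}
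$$

(van der Vaart and Wellner, 1996, Theorem 2.14.1). Over boxes of volume at most $v$, where $v\ge\log n/n$, the supremum is $O(\|\Xi\|_\infty\sqrt{v\log n/n})$ with probability $1-O(1/n)$. This follows from Bernstein's inequality and a union bound, after bracketing each box between two boxes on the grid of mesh $1/n$.

Conditionally on the first half of the sample, the synthetic labels are fixed. By (1), the measures $4(p-\mathbb P_i)$ pass their respective tests with probability at least $1-\epsilon$ if the following conditions hold with a large constant $C'=C'(\epsilon)$.

| Tests | Sufficient condition |
|---|---|
| (T1), (T5) | $n\eta^{2\theta^2}\ge C'$ |
| (T2) | $nh_2^{2s+1}\ge C'\log^3n$ |
| (T3) | $n\eta^{2+1/s}\ge C'\log n$ |
| (T4) | $n\eta^2h_1^{2s}h_0^d\asymp n\eta^{2\theta+d/r}\ge C'\log n$ |

Take $\eta$ to be a large multiple of $\eta_n$. The first, third and fourth conditions then hold. The second holds for large $n$, because $h_2\gtrsim n^{-1/(2r)}$ and $2r>2s+1$. When $2r\le2s+1$, it is ensured by the extra term stated in Section 7.

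On this event both searches in Algorithm 1 succeed, because the fixed sequence is dense. The triangle inequality gives the hypotheses of Proposition 5.1, and so $L(\mathbf p,\mathbf q)\le C\eta$. ∎

### A.7 Lower Bounds in Theorems 3 and 4

We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). A family of $2t$-separated hypotheses forces an error of at least $t$, with probability bounded away from zero, in either of these cases:

- There are two hypotheses, and their Kullback–Leibler divergence is bounded.
- There are $H\ge2$ alternatives, each within divergence $(\log H)/10$ of a base hypothesis.

All densities below are bounded away from zero, so the $n$-sample divergence is $O(n\int(p-q)^2)$. Throughout, $\epsilon$ is a small constant and the scales are those of Section 5.2.

**Step 1: A base model.** Let $\psi\in C^{s+1}$ be a compactly supported orthonormal wavelet that is orthogonal to polynomials of degree at most $\lceil s\rceil$. Put

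$$
f_y(t)=1+b\sum_{i\ge0,\ i\equiv y\ (\mathrm{mod}\ K)}\ \sum_k2^{-is}\psi(2^it-k),
$$

using only translates supported in $[0,1]$. For small $b>0$ this is a positive density, and it lies in $C^s$ because $s\notin\mathbb N$ (Meyer, 1992).

For each $y$, any interval $I$ contains the support of one of the wavelets in $f_y$ with $2^{-i}\gtrsim|I|$. Integrating $w\cdot f-T$ against it gives $\|w\cdot f-T\|_I\gtrsim|w_y||I|^s$. This is (R).

Let $\mathbf p$ have $\pi_y=1/K$, $c_y=1$ and $f_{jy}=f_y$. By Taylor's theorem, (R) survives small $C^s$ perturbations with a smaller constant. For large $B$ and small $\kappa$, the class $\Theta$ therefore contains every model whose priors, copulas in $C^r$ and marginals in $C^s$ are close to those of $\mathbf p$. The $p_y$ are distinct, so near $\mathbf p$ the loss is attained at the identity permutation.

**Step 2: The marginal term.** Add to $f_{11}$ one of $H\asymp1/\ell$ disjoint smooth mean-zero bumps of width $\ell$ and height $\epsilon\ell^s=\epsilon\eta$. The resulting models lie in $\Theta$ and are $c\epsilon\eta$-separated. With or without labels, their divergence from $\mathbf p$ is $O(\epsilon^2n\eta^{2+1/s})$. Take $\eta=(\log n/n)^{s/(2s+1)}$.

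**Step 3: The copula term.** We move a small bump from class 2 to class 1 while keeping both copulas smooth. For $y=1,2$, let $T_y\in C^{s+1}$ be the quantile function of $f_y$, and let $\tilde T_y$ be its smoothing at scale $h_1$. Let $\Phi\ne0$ be smooth and supported in $[-1,1]$. For $z$ in a grid of mesh $4h_0$ in $[1/4,3/4]^d$, put

$$
\zeta_y(u)=\epsilon\eta\prod_{j=1}^d\frac{d}{du_j}\Big[h_0\,\Phi\Big(\frac{\tilde T_y(u_j)-z_j}{h_0}\Big)\Big].
$$

Each factor is bounded and integrates to zero. By (F2) and (F3), its $C^r$ norm is $O(h_0^{-r}+h_1^{s-r})=O(1/\eta)$. By (F1), $\|\zeta_y\|_{C^r}\lesssim\epsilon$. So the copula densities $c'_1=1+\zeta_1$ and $c'_2=1-\zeta_2$ define a model $\mathbf q\in\Theta$.

We have $\tilde T_y-T_y=O(h_1^{s+1})$, $\tilde T'_y-T'_y=O(h_1^s)$ and $h_1\le h_0$. Hence

$$
K(q_y-p_y)(x)=\pm\epsilon\eta\Big[\prod_j\Phi'\Big(\frac{x_j-z_j}{h_0}\Big)+O(h_1^s)\Big],
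$$

with opposite signs for $y=1,2$. Both differences vanish outside the cube of radius $2h_0$ about $z$.

These $H\asymp h_0^{-d}$ models are $c\epsilon\eta$-separated. The leading terms cancel in the mixture, so the divergence is

$$
O(\epsilon^2n\eta^2h_1^{2s}h_0^d)=O(\epsilon^2n\eta^{2\theta+d/r}).
$$

Take $\eta=(\log n/n)^{1/(2\theta+d/r)}$.

**Step 4: The separation term.** We move a fraction $t=\epsilon\eta$ of class 2 into class 1 and conceal the move by smoothing twice. Transform every coordinate by the distribution function of $f_1$. This preserves copulas, and changes sup norms and $C^s$ norms of densities by bounded factors. In the new coordinates, $Kp_1=1$ and $Kp_2=\prod_j\chi(u_j)$ for a positive density $\chi\in C^s$.

Put $\xi=1-\chi^{h_1}/\chi$, where superscripts denote the smoothings of (F3). Then $\|\xi\|_\infty\lesssim h_1^s$, $\|\xi\|_{C^s}\lesssim1$ and $\int\chi\xi=0$. Define

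$$
Kq_2=(1-t)\prod_j\chi(u_j)\Big(1+\frac t{1-t}\,\xi(u_j)\Big),
$$

$$
\mathcal R=t\prod_j\chi^{h_1}(u_j)+Kq_2-Kp_2,\qquad Kq_1=1+t\prod_j\chi^{h_1}(u_j)-\mathcal R^{h_2}.
$$

Leave the other classes unchanged. Then $K(q-p)=\mathcal R-\mathcal R^{h_2}$, which integrates to zero. Writing $\xi_j=\xi(u_j)$,

$$
\mathcal R=Kp_2\Big[t\prod_j(1-\xi_j)+(1-t)\prod_j\Big(1+\frac{t\,\xi_j}{1-t}\Big)-1\Big].
$$

The constant and linear terms in the bracket cancel. Every remaining monomial has degree at least two and coefficient $O(t)$. By (F1), $\|\mathcal R\|_{C^s}\lesssim th_1^s$. Then (F1), (F3) and (1) give

$$
\|Kq_1-1\|_{C^r}\lesssim th_1^{s-r}+th_1^sh_2^{s-r}\lesssim\epsilon,\qquad \|q-p\|_\infty\lesssim th_1^sh_2^s\asymp\epsilon\,\eta^{\theta^2}.
$$

By the first bound, the marginal densities of class 1 are $O(\epsilon)$-close to $1$ in $C^r$. Dividing by them and composing with their quantile functions shows that its copula density is $O(\epsilon)$-close to $1$ in $C^r$. Class 2 is still a product, and its marginals move by $O(t)$ in $C^s$. After transforming back, $\mathbf q\in\Theta$.

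Finally, $\pi_2-\pi'_2=t/K$, so $L(\mathbf p,\mathbf q)\ge\epsilon\eta/K$. This proves the lower bound in Theorem 3. The choice $\eta=n^{-1/(2\theta^2)}$ keeps the divergence bounded and gives the third term in Theorem 4. ∎

### A.8 Proof of Corollary 5.1

Relabel $\mathbf q$ to match $\mathbf p$. By (R), $\|f_{1y}-f_{1y'}\|_\infty\ge\kappa$ for $y\ne y'$. Equicontinuity then gives $\int|p_y-p_{y'}|\ge c$. By Pinsker's inequality,

$$
\mathbb E\log\frac{p_Y(X)}{p_{\varsigma(Y)}(X)}\ge c\qquad\text{for every }\varsigma\ne\mathrm{id}.
$$

For large $n$, the same bound holds for $\mathbf q$ with $c/2$ in place of $c$. The logarithms are bounded. Hoeffding's inequality and a union bound show that the identity is selected with probability at least $1-K!\,e^{-cN}$. On that event, the excess risk is at most $\sum_y\int|p_y-q_y|\le KL(\mathbf p,\mathbf q)$, by the usual plug-in bound (Aich and Aich, 2025, Lemma 1). ∎
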